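# One line and n points: the exact leading constant in every fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst case of the randomized pivoting process for one line and $n$ points in $\mathbf R^r$. For every fixed $r\ge 2$, the largest possible expected number of pivots is $\frac1{r!}\ln^r n+O(\log^{r-1}n)$. Equivalently, this is the worst case of the Random-Edge simplex algorithm on simple polytopes with $n$ facets in dimension $n-r$. In the plane, this sharpens the $O(\log^2 n)$ bound of Gärtner, Solymosi, Tschirschnitz, Valtr and Welzl to $\frac12\ln^2n+O(\log n)$. The upper bound extends to all acyclic unique sink orientations of such polytopes, and it is exceeded by a fixed factor greater than one only with polynomially small probability. The lower bound is attained by linear programs.

**Keywords:** Random-Edge, simplex algorithm, polytopes with few facets, unique sink orientation, records.

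## 1 Introduction

Fix $r\ge2$, and consider a set $S$ of $n$ points and a vertical line $\ell$ in $\mathbf R^r$. An *$\ell$-simplex* is a set of $r$ points of $S$ whose convex hull meets $\ell$. We assume general position: no $r+1$ points lie on a hyperplane, and $\ell$ meets the hull of each $\ell$-simplex in a single relatively interior point, a different one for each. Write $\operatorname{below}(B)$ for the set of points of $S$ under the hyperplane spanned by an $\ell$-simplex $B$. If $p$ is such a point, then $B\cup\{p\}$ contains exactly one further $\ell$-simplex, called $\operatorname{pivot}(B,p)$. Figure 1 shows the *fast process* of Gärtner, Solymosi, Tschirschnitz, Valtr and Welzl [4].

> $B\leftarrow B_0$;
> **while** $\operatorname{below}(B)\ne\emptyset$ **do**
> &emsp; choose $p$ uniformly from $\operatorname{below}(B)$;
> &emsp; $B\leftarrow\operatorname{pivot}(B,p)$;

*Figure 1: The fast process, started at an $\ell$-simplex $B_0$.*

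The process is a geometric form of Random-Edge, the simplex algorithm that always follows a uniformly random improving edge. The polytopes in question are simple, with $n$ facets and dimension $n-r$, and the points correspond to the facets (see the appendix).

The main theorem of [4] concerns $r=2$. It bounds the expected number of pivots by $O((\log n)(1+\log m))$, where $m$ points lie on the less populated side of $\ell$. For balanced sides its proof gives about $645\ln^2n$, while the lower bound in the same paper has leading term $\frac14\ln^2n$. Milatz [7] extended the $O(\log^2n)$ bound to unique sink orientations. In higher dimensions, Tschirschnitz [9] proved a lower bound of $\Omega(\log^3n)$ for $r=3$, and Milatz [8] proved $\Omega(\log^rn)$ for every fixed $r$. Milatz's leading constant is $1/r!^3$ for point sets and $1/r!$ for abstract acyclic unique sink orientations. He left open whether $O(\log^rn)$ is an upper bound. When $r$ is unrestricted, Random-Edge can take superpolynomially many steps [3].

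We settle both the order of growth and the leading constant. Call a subset of $S$ a *blocker* if it meets every $\ell$-simplex. The set $S$ itself is one, and so is either side of $\ell$ in the plane. In a polytope, a blocker is a set of facets without a common point. Put
$$\Lambda_r(n,m):=\frac{\ln^rn-\ln^r(n/m)}{r!}.$$

Our first result (Theorem 1) is that, given a blocker of at most $m$ points, the expected number of pivots is at most
$$\Lambda_r(n,m)+O(\log^{r-1}n)\ \le\ \frac{\ln^rn}{r!}+O(\log^{r-1}n).$$
In the setting of the main theorem of [4], this reads
$$\ln n\,\ln m-\tfrac12\ln^2m+O(\log n).$$
Theorem 2 adds a tail estimate.

Our second result (Theorem 3) is a matching lower bound of $\Lambda_r(n,m)-O(\log^{r-1}n)$, for all large $n$ and all $2\le m\le n$. It is attained by linear programs, and hence by point sets. Unless stated otherwise, constants in $O(\cdot)$ depend on $r$ only. Those in our upper bound grow very quickly with $r$, and we claim nothing when $r$ grows with $n$.

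The upper bound uses little geometry. It holds for the directed random walk on any *acyclic unique sink orientation* (AUSO) of a simple $(n-r)$-polytope with $n$ facets. This is an acyclic orientation of the polytope's graph in which every nonempty face has exactly one sink. So for fixed $r$, abstract orientations and linear objective functions have the same worst case up to $O(\log^{r-1}n)$.

## 2 Upper Bounds

**Warm-up.** In dimension one, the points under the current position can be numbered $1,\dots,u$ from the bottom. A step chooses $p$ among them and replaces $u$ by $p-1$, so it uses up the interval $[p,u]$. Give the number $j$ the weight $1/j$. The interval contains $j\le u$ with probability $j/u$, so its expected weight is exactly $1$. The intervals partition the initial range $[1,u_0]$. Hence the expected number of steps is $1+\frac12+\dots+\frac1{u_0}$.

We will find this process, with an additive loss of $O(1)$, inside the higher-dimensional one (Claim 4). Claims 1–3 are rough estimates that serve to control the error terms.

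**Pivoting Systems.** Let $S$ be any set of $n\ge2$ elements, still called points, and put $L:=\ln n$. A *system of rank $s\ge0$* is a nonempty family of $s$-subsets of $S$, called *bases*, with a linear order $\prec$. Every basis $B$ has a set $V(B)\subseteq S\setminus B$ of *violators*, and we require:

- **(P1)** If $B\prec B'$, then $B'$ contains a point of $V(B)$.
- **(P2)** For every $p\in V(B)$ a state $\operatorname{pivot}(B,p)$ is given. It is either a terminal state $\dagger$ or a basis $B'\subseteq B\cup\{p\}$ with $B\prec B'$.

The state $\dagger$ contains no points and has no violators. By (P1), the basis $B'$ in (P2) contains $p$. The appendix checks that our point sets and AUSOs give systems of rank $r$. In statements about rank $s$, implied constants depend on $s$ only.

We measure time by the *slow process* of [4]. Let $p_0,p_1,\dots$ be independent uniform samples from $S$. Iteration $t$ sets $B_{t+1}=\operatorname{pivot}(B_t,p_t)$ if $p_t\in V(B_t)$, and $B_{t+1}=B_t$ otherwise. Deleting the idle iterations leaves the fast process. For real $\theta\ge\frac12$, let
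$$\tau(\theta):=\min\{t:\ |V(B_t)|\le\theta\}.$$
The process is over at time $\tau(\frac12)$. All these times have finite expectation, since no basis is revisited once it has been left.

We use two elementary facts throughout. First, if $\sigma$ is a stopping time and $X_t\subseteq S$ is determined before iteration $t$, then
$$\mathrm E\,\#\{t<\sigma:\ p_t\in X_t\}=\mathrm E\sum_{t<\sigma}\frac{|X_t|}{n}.\tag{1}$$
Second, suppose that we add up the nonnegative costs of episodes that begin at stopping times. In the expectation of the sum, each cost may be replaced by its conditional expectation at the beginning of its episode. The episodes may overlap.

A *stay* of a point $p$ is a maximal run of iterations $t$ with $p\in B_t$. Unless it begins at time $0$, it is *opened* by the preceding iteration, which samples $p$.

During a stay of $p$ we observe the slow process of a system of rank $s-1$ on $S$, the *link* of $p$. Its bases are the sets $B\setminus\{p\}$ with $p\in B$. Order, violators and pivots are inherited, except that a pivot removing $p$ leads to $\dagger$. Property (P1) survives because $p\notin V(B)$ for $p\in B$. Lowering the dimension by fixing a basis element is a familiar device in randomized linear programming; see, for example, [6].

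**Reaching Few Violators.** We begin with an instance of the sampling argument of Clarkson and Shor [2].

**Claim 1.** *For real $k\ge1$, at most $3(2k)^s$ bases have $k$ or fewer violators.*

*Proof.* Form $R\subseteq S$ by including each point independently with probability $1/(k+1)$. By (P1), at most one basis $B$ satisfies $B\subseteq R$ and $V(B)\cap R=\emptyset$. A basis with at most $k$ violators does so with probability at least $(k+1)^{-s}\big(\frac k{k+1}\big)^k\ge\frac13(2k)^{-s}$. ◻

**Claim 2.** *There is a constant $a_s\ge1$ such that*
$$\mathrm E\,\tau(\theta)\le a_s\,n/\theta$$
*for every system of rank $s$, every starting basis and every $\theta\ge\frac12$.*

*Proof.* In rank $0$ the first pivot leads to $\dagger$, so $a_0=1$ works. Let $s\ge1$ and $a:=a_{s-1}$. It suffices to prove a bound of $O(n/\theta)$ when the starting basis $A$ has at most $2\theta$ violators. The general case then follows by summing over the thresholds $\theta,2\theta,4\theta,\dots$.

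Put $K:=4a$, and call a state *small* if it has at most $K\theta$ violators. Start the process at any basis $B\succeq A$, and let $\sigma$ be the time it takes to reach a small state. Since $A$ is small, every basis visited before time $\sigma$ comes after $A$, and therefore contains a point of $V(A)$. So the first $\sigma$ iterations are covered by stays of points of $V(A)$, cut off at time $\sigma$.

By (1), the expected number of these stays is at most $s+2\theta\,\mathrm E\sigma/n$. By induction, each has expected length at most $an/(K\theta)=n/(4\theta)$. Hence $\mathrm E\sigma\le sn/(4\theta)+\frac12\mathrm E\sigma$, that is,
$$\mathrm E\sigma\le sn/(2\theta).\tag{2}$$

Now divide the iterations before $\tau(\theta)$ into *rounds*. A round that begins at a basis $B$ first waits until each point of $B$ has left the basis at least once. It then waits until the state is small. If time $\tau(\theta)$ is reached, the round ends at once. The first wait has expected length at most $san/\theta$, by induction in the $s$ links. With (2), a round has expected length at most $cn/\theta$, where $c:=s(a+1)$. So it lasts at most $2cn/\theta$ iterations with probability at least $\frac12$.

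A round that ends before $\tau(\theta)$ ends at a small basis $B'\succ B$, all of whose points were sampled during the round. For a fixed $s$-set, the probability that all its points are sampled within $2cn/\theta$ iterations is at most $(2c/\theta)^s$. Let $q:=\frac14(\theta/2c)^s$. The probability that this happens for one of the first $\lfloor q\rfloor$ small bases after $B$ is at most $\frac14$.

Thus, whatever the past, a round *succeeds* with probability at least $\frac14$, in the following sense: it reaches $\tau(\theta)$, or there are more than $q$ small bases $B''$ with $B\prec B''\preceq B'$. By Claim 1, the number of successful rounds is at most
$$1+3(2K\theta)^s/q=1+12(4Kc)^s.$$
The expected number of rounds is at most four times this constant, and the claim follows. ◻

**Phases and Strokes.** We adapt the milestones, phases and strokes of [4]. Fix $\theta\ge\frac12$ and set $\theta_i:=2^i\theta$. For $i\ge0$, *phase $i$* consists of the iterations $t$ with $\tau(\theta_{i+1})\le t<\tau(\theta_i)$. The first basis $A_i$ of a nonempty phase is its *milestone*. It satisfies $\theta_i<|V(A_i)|\le2\theta_i$, so only $O(L)$ indices $i$ can occur.

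A *stroke* of phase $i$ is a stay of a point of $V(A_i)$ that is opened during the phase, cut off at the end of the phase. The milestone is disjoint from $V(A_i)$, whereas every later basis meets this set. Together with (1) and Claim 2, this gives two facts.

- **(S1)** Every iteration of phase $i$ is spent at $A_i$ or belongs to at least one stroke of the phase.
- **(S2)** The expected number of strokes in a phase is at most $2a_s$.

**Claim 3.** *For $\frac12\le\theta\le k$ and every starting basis,*
$$\mathrm E\sum_{t<\tau(\theta)}\frac{\min\{|V(B_t)|,k\}}{n}=O\big((1+\ln(k/\theta))^s\big).$$
*In particular, the expected total number of pivots is $O(L^s)$.*

*Proof.* By (1), the iterations spent at a single basis contribute at most $1$ in expectation. This settles rank $0$.

For $s\ge1$, let $I:=\lceil\log_2(k/\theta)\rceil$. The iterations before $\tau(\theta_I)$ contribute at most $a_s$, by Claim 2. The others lie in phases $i<I$, for which $\theta_i<k$. By induction, a stroke of such a phase contributes $O((1+\ln(k/\theta))^{s-1})$. By (S1) and (S2), so does the whole phase. Summing over the $I$ phases proves the estimate. For the last assertion, take $k=n$ and $\theta=\frac12$, and use (1). ◻

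**Fresh Points as Records.** The use of (S2) costs a large factor in each rank. To avoid this loss, we single out the strokes that can be expensive.

For real $k$, call a point *$k$-fresh* at a basis $B$ if it violates every basis $A\preceq B$ with $|V(A)|\le k$. Let $U_k(B)$ be the set of these points, and put $U_k(\dagger):=\emptyset$. The definition refers to *all* bases up to $B$, whether or not the process has visited them. The sets $U_k(B)$ therefore form a decreasing chain that does not depend on the random choices.

**Claim 4.** *Let $\frac12\le\theta\le\kappa\le k$ and $|V(B_0)|\le\kappa$. The expected number of iterations $t<\tau(\theta)$ with $p_t\in U_k(B_t)$ is at most*
$$\ln(\kappa/\theta)+O(1).$$

*Proof.* Identify $S$ with $\{1,\dots,n\}$ so that every $U_k(B)$ is an initial segment, and let $u_t:=|U_k(B_t)|$. Then $\kappa\ge u_0\ge u_1\ge\cdots$. Call an iteration $t<\tau(\theta)$ a *hit* if $p_t\le u_t$. For a hit $t$, let $\sigma>t$ be the first later time with $|V(B_\sigma)|\le k$. The hit is *good* if $|V(B_t)|\le k$ and none of $p_{t+1},\dots,p_{\sigma-1}$ belongs to $V(B_t)$.

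*Good hits use up disjoint intervals.* At a good hit we have $U_k(B_t)\subseteq V(B_t)$. So iteration $t$ is a pivot, and there is no hit strictly between $t$ and $\sigma$. If $B_\sigma\neq\dagger$, then $B_\sigma$ contains a point of $V(B_t)$ by (P1). Since $B_\sigma\subseteq B_t\cup\{p_t,\dots,p_{\sigma-1}\}$, that point is $p_t$. Thus $p_t$ does not violate $B_\sigma$, and is not $k$-fresh there. It follows that $u_\sigma<p_t$, which also holds if $B_\sigma=\dagger$. Hence the integer intervals $[p_t,u_t]$ of the good hits are pairwise disjoint.

*Most hits are good.* Condition on the history up to and including the sample $p_t$ of a hit. The probability that the hit is not good is at most
$$\varepsilon_t:=a_s\min\{|V(B_t)|,k\}/k .$$
For $|V(B_t)|>k$ this holds because $a_s\ge1$. Otherwise, Claim 2 bounds the expectation of $\sigma-t-1$ by $a_sn/k$, and (1) applies with the set $V(B_t)$.

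*Counting.* Give the integer $j$ the weight $1/j$ if $j>\theta$, and the weight $0$ otherwise. The total weight of $[1,u_0]$ is at most $1+\ln(\kappa/\theta)$. The weights of the intervals $[p,u_t]$ for $p=1,\dots,u_t$ add up to the number $z_t$ of integers in $(\theta,u_t]$. We have $u_t-\theta\le z_t\le u_t$. Taking the expected total weight of the intervals of good hits, we obtain
$$1+\ln\frac\kappa\theta\ \ge\ \mathrm E\sum_{t<\tau(\theta)}\frac{(1-\varepsilon_t)z_t}{n}\ \ge\ \mathrm E\sum_{t<\tau(\theta)}\frac{u_t}{n}\ -\ \frac\theta n\,\mathrm E\,\tau(\theta)\ -\ \mathrm E\sum_{t<\tau(\theta)}\frac{\varepsilon_tu_t}{n}.$$
The first term on the right is the expected number of hits. The second is at most $a_s$.

We split the third term into phases. A milestone either equals $B_0$ or has fewer violators than $B_0$, so it has at most $k$ violators. In a nonempty phase $i$ we therefore have $\theta_i<k$ and $u_t\le|V(A_i)|\le2\theta_i$. Claim 3, applied from the beginning of each phase, bounds the third term by
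$$\sum_{i:\ \theta_i<k}\frac{2a_s\theta_i}{k}\cdot O\big((1+\ln(k/\theta_i))^s\big)=O\Big(\sum_{j\ge0}2^{-j}(2+j)^s\Big)=O(1).\qquad◻$$

**Adding Up the Strokes.** A point that is not $k$-fresh fails to violate some earlier basis with at most $k$ violators. Those violators meet all remaining bases of its link, which makes its stroke cheaper. The next statement is formulated so that the induction can use this.

**Claim 5.** *Let $s\ge1$ and $\frac12\le\theta\le\kappa\le n$. Suppose that a set $W$ of at most $\kappa$ points meets every basis $B\succ B_0$. Then the expected number of pivots before time $\tau(\theta)$ is at most*
$$\frac{\ln^s(n/\theta)-\ln^s(n/\kappa)}{s!}+O(L^{s-1}).$$

*Proof.* Consider first the pivots before $\tau(\kappa)$. All but the first are made during stays of points of $W$. By (1) and Claim 2, the expected number of these stays is at most $s+a_s$. By Claim 3 in the link, each has $O(L^{s-1})$ pivots in expectation. These pivots fit into the error term. We may therefore restart at time $\tau(\kappa)$ and assume $|V(B_0)|\le\kappa$.

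Let $s=1$. A pivot that does not lead to $\dagger$ leads to the basis $\{p_t\}\succ B_t$, and then $p_t\in U_n(B_t)$ by (P1). Claim 4 with $k=n$ gives the required bound $\ln(\kappa/\theta)+O(1)$.

Let $s\ge2$, assume the claim for rank $s-1$, and put
$$f(k):=\frac{\ln^{s-2}(n/k)}{(s-2)!\,k},\qquad\text{so that}\qquad\int_x^n f(k)\,dk=\frac{\ln^{s-1}(n/x)}{(s-1)!}.$$

Consider a stroke of phase $i$ opened by iteration $t$. Among the bases $A\preceq B_t$ with $p_t\notin V(A)$, choose one with the fewest violators, and let $W':=V(A)$. If there is no such basis, let $W':=S$. By (P1), the set $W'$ meets every basis of the link of $p_t$ that comes after the beginning of the stroke. Moreover, for $k<n$ we have $k<|W'|$ exactly if $p_t\in U_k(B_t)$.

Apply the induction hypothesis to the link, with the parameters $\theta_i$ and $\max\{\theta_i,|W'|\}$. Given the history at its beginning, the stroke has an expected number of pivots of at most
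$$\int_{\theta_i}^n f(k)\,\mathbf 1[p_t\in U_k(B_t)]\,dk+O(L^{s-2}).\tag{3}$$

Let $M(k)$ count the strokes that belong to phases with $\theta_i\le k$ and are opened by an iteration with $p_t\in U_k(B_t)$. There are $O(L)$ pivots from milestones, and $O(L)$ strokes in expectation by (S2). By (S1), summing (3) over all strokes bounds the expected number of pivots by
$$\int_\theta^n f(k)\,\mathrm E M(k)\,dk+O(L^{s-1}).\tag{4}$$

Fix $k\in[\theta,n]$. The one phase with $\theta_i\le k<\theta_{i+1}$ contributes $O(1)$ to $\mathrm EM(k)$, by (S2). All other phases counted in $M(k)$ begin no earlier than $\tau(k)$. At that time there are at most $\min\{\kappa,k\}$ violators. Claim 4, applied from then on, gives
$$\mathrm EM(k)\le\ln\frac{\min\{\kappa,k\}}{\theta}+O(1).$$
The $O(1)$ adds $O(L^{s-1})$ to (4). For the remaining part, we exchange the order of integration:
$$\int_\theta^n f(k)\int_\theta^{\min\{\kappa,k\}}\frac{dx}{x}\,dk=\int_\theta^\kappa\frac{\ln^{s-1}(n/x)}{(s-1)!}\,\frac{dx}x=\frac{\ln^s(n/\theta)-\ln^s(n/\kappa)}{s!}.\qquad◻$$

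Now take $s=r$, $\theta=\frac12$ and $\kappa=m$. Since $\ln^r(2n)=\ln^rn+O(L^{r-1})$, we have proved the main result.

**Theorem 1.** *Fix $r\ge2$. Consider the fast process for one line and $n$ points in general position in $\mathbf R^r$, or the directed random walk on an AUSO of a simple $(n-r)$-polytope with $n$ facets. If there is a blocker of size at most $m\le n$, then from every starting position the expected number of pivots is at most*
$$\frac{\ln^rn-\ln^r(n/m)}{r!}+O(\log^{r-1}n).$$
*In particular, it is always at most $\frac1{r!}\ln^rn+O(\log^{r-1}n)$.*

**The Upper Tail.** Claim 5 can be applied at every moment of the process. This yields a tail estimate, by the moment argument of Khas'minskii [5].

**Theorem 2.** *For every $r\ge2$ and $\delta>0$ there are $\gamma>0$ and $n_0$ such that, in the setting of Theorem 1 with $n\ge n_0$, the number $N$ of pivots satisfies*
$$\Pr\Big(N\ge\big(\tfrac1{r!}+\delta\big)\ln^rn\Big)\le n^{-\gamma}.$$

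*Proof.* Let $dL^{r-1}$, with $d\ge1$, bound the error term of Claim 5 in rank $r$. Constants $\Delta\ge1$ and $0<\eta<1$ will be chosen below. Put $J:=\lceil\ln(2n)/\Delta\rceil$ and $\kappa_j:=\min\{\frac12e^{j\Delta},n\}$. For $1\le j\le J$, let $N_j$ count the pivots in the block of iterations $\tau(\kappa_j)\le t<\tau(\kappa_{j-1})$. Then $N=\sum_jN_j$.

The first basis of this block has at most $\kappa_j$ violators, and they meet all later bases. By Claim 5, at any moment of the block, the conditional expected number of its remaining pivots is at most
$$\mu_j:=\frac{\ln^r(n/\kappa_{j-1})-\ln^r(n/\kappa_j)}{r!}+dL^{r-1}\ \le\ \mu:=(2^{r-1}\Delta+d)L^{r-1}.$$
Count the $h$-sets of pivots of the block by their first member. Induction on $h$, over all moments of the block, gives $\mathrm E\binom{N_j}h\le\mu_j^h$, conditionally on the history before the block. With $x:=\eta/\mu$ and the same conditioning,
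$$\mathrm E(1+x)^{N_j}\le\frac1{1-x\mu_j}\le\exp\frac{x\mu_j}{1-\eta}.$$
For large $n$ we have $x\le\eta$, so $\ln(1+x)\ge(1-\eta)x$. Multiplying over the blocks and using Markov's inequality, we get, for $T\ge0$,
$$\Pr(N\ge T)\le\exp\Big(-x\Big[(1-\eta)T-\frac1{1-\eta}\sum_j\mu_j\Big]\Big).$$
Here $\sum_j\mu_j=(\frac1{r!}+\frac d\Delta+o(1))L^r$. Take $T=(\frac1{r!}+\delta)L^r$. If $\Delta$ is large and $\eta$ is small in terms of $r$ and $\delta$, the square bracket is at least $\delta L^r/2$ for large $n$. Since $x$ is a positive constant times $L^{1-r}$, the theorem follows. ◻

## 3 A Lower Bound

We construct linear programs whose vertices choose one element from each of $r$ *levels* $S_1,\dots,S_r$. Progress on one level should force the next level to start over. In Milatz's abstract construction [8, Theorem 3], independent random permutations achieve this, and the recursion in Claim 6 below follows his analysis.

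With a linear objective function, the constructions of [4, 8] guarantee a restart only with constant probability. We group the elements into cells, so that only polylogarithmically many situations arise. Each situation gets its own batch of elements on the next level, and a restart then fails with negligible probability.

**The Construction.** Let $n$ be large, $2\le m\le n$ and $L=\ln n$. Put $Q:=\lceil L^\alpha\rceil$, for a constant $\alpha=\alpha(r)$ to be fixed shortly, and
$$D_1:=\min\{m-1,\lfloor n/Q^r\rfloor\},\qquad D_i:=\lfloor n/Q^{r+1-i}\rfloor\quad(2\le i\le r).$$

Each level is a sequence of disjoint nonempty sets, its *cells*. A *prefix of depth $i$* is a tuple $\pi=(C_1,\dots,C_i)$ of cells, one from each of the first $i$ levels. Every prefix gets a *value* $z(\pi)$, with distinct values for distinct prefixes of the same depth. The empty prefix has value $0$.

To build level $i$, go through the prefixes of depth $i-1$ in order of decreasing value. For each of them, append a *batch* of $D_i$ new elements. For $i<r$, cut each batch into consecutive cells $C^1,C^2,\dots$ with
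$$|C^j|=1+\lfloor w_{j-1}/L\rfloor,\qquad\text{where } w_j:=|C^1|+\dots+|C^j|,\tag{5}$$
except that the last cell may be smaller. On level $r$, all cells are singletons. There are two additions. Level $1$ begins with an extra singleton, the *start cell*. Level $r$ ends with a *tail* of singletons that brings the total number of elements to $n$.

We check that there is room for this. By (5), a batch on a level $i<r$ has at most $3L^2$ cells. So the numbers $P_i$ of prefixes of depth $i<r$ satisfy $P_0=1$ and $P_i\le P_{i-1}(3L^2P_{i-1}+1)$. Hence they are all at most $L^\beta$, for a constant $\beta=\beta(r)$ independent of $\alpha$. Fix $\alpha:=2\beta+3$. Since $1\le D_i\le D_{i+1}/Q$, we have, for large $n$,
$$|S_1|+\dots+|S_i|\le2rL^\beta D_i\le L^{-\beta-2}D_{i+1}\qquad(i<r).\tag{6}$$
The batches of level $r$ hold at most $L^\beta n/Q$ elements. The tail thus has at least $n/2$ elements.

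It remains to assign values at depth $i$. Each cell $C$ of level $i$ receives a threshold $\gamma_C$, as follows.

- If $C$ lies in the batch of $\pi$, then $\gamma_C$ is less than $z(\pi)$ and greater than all smaller values of depth $i-1$.
- If $C$ lies in the tail, then $\gamma_C$ is less than all values of depth $r-1$.
- The start cell has $\gamma_C=1$.

For a prefix $\pi$ of depth $i-1$, call $C$ *live* if $z(\pi)>\gamma_C$, and *dead* otherwise. The live cells are those in the batch of $\pi$ and all that follow it. Define
$$z(\pi,C):=z(\pi)-\delta_C\,\big(z(\pi)-\gamma_C\big),\tag{7}$$
with numbers $0<\delta_C<1$. The finitely many differences $z(\pi)-\gamma_C$ are nonzero. We choose the $\delta_C$ so small that (a) below holds. We also let them decrease so rapidly along the level that $\delta_C|z(\pi)-\gamma_C|$ is strictly decreasing for every $\pi$, which gives (b).

- **(a)** If $z(\pi)<z(\pi')$, then $z(\pi,C)<z(\pi',C')$ for all cells $C,C'$ of level $i$.
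- **(b)** For fixed $\pi$, the values $z(\pi,C)$ are distinct. They increase along the live cells, and every dead cell gives a larger value than every live cell.

Let each element $p$ inherit $\delta_p$ and $\gamma_p$ from its cell, and consider the linear program
$$\begin{array}{ll}\text{minimize}&\sum_p\delta_p\gamma_px_p\\[2pt] \text{subject to}&\sum_{p\in S_r}x_p=1,\\[2pt]&\sum_{p\in S_i}x_p=\sum_{p\in S_{i+1}}(1-\delta_p)x_p\qquad(1\le i<r),\\[2pt]&x\ge0.\end{array}\tag{8}$$
In a feasible solution, the sum over each level lies in $(0,1]$. A vertex has at most $r$ positive coordinates, hence exactly one on each level, and every such choice gives a vertex. Each level has at least two elements. So the feasible region is a simple $(n-r)$-polytope with the $n$ facets $x_p=0$, and its edges exchange the element on one level. The at most $m$ facets indexed by $S_1$ form a blocker.

By (7), the objective value of a vertex with elements in the cells $C_1,\dots,C_r$ is $z(C_1,\dots,C_r)$. We perturb the objective function slightly, to break ties while keeping all strict comparisons. By (a), replacing the element on level $i$ by an element of a different cell $C$ is improving exactly if
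$$z(C_1,\dots,C_{i-1},C)<z(C_1,\dots,C_{i-1},C_i).$$
The orientation of edges within a cell will not matter.

**Epochs.** Run the slow process from a vertex that uses the start cell. The value of the current prefix of any given depth never increases. So the iterations during which $\pi$ is current form an interval, the *epoch* of $\pi$.

The epoch ends when an *exit* of $\pi$ is sampled, that is, an element of a better cell on one of the levels of $\pi$. The set of exits depends only on $\pi$. Let $y(\pi)$ be one plus their number. For $\pi$ of depth $i-1$, call its epoch *primed* if at its beginning the element on level $i$ lies in a cell that is dead for $\pi$. The epoch of the empty prefix is the entire process, and it is primed.

**Claim 6.** *Let $\pi$ have depth $r-s$, where $1\le s\le r$, and let $y:=y(\pi)$. Condition on any history at whose end a primed epoch of $\pi$ begins. The expected number of pivots in this epoch is at least*
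$$\frac{\ln^s(n/y)}{s!}-O(L^{s-1})\quad\text{if }s<r,\qquad\qquad\Lambda_r(n,m)-O(L^{r-1})\quad\text{if }s=r.$$

*Proof.* Let $s=1$. Level $r$ has at least $n/2$ live elements. By (b), the $j$th of them is pivoted in during the epoch if it is sampled before the $j-1$ earlier ones and before all $y-1$ exits. The expected number of pivots is thus at least
$$\sum_{j=1}^{\lceil n/2\rceil}\frac1{y-1+j}\ge\ln\frac ny-\ln2 .$$

Now let $s\ge2$ and $i:=r-s+1<r$. Let $C^1,C^2,\dots$ be the cells in the batch of $\pi$, and put $\pi_j:=(\pi,C^j)$. By (b), we have $y(\pi_j)=y+w_{j-1}$. Consider the first sample that is an exit of $\pi$ or belongs to $C^1\cup\dots\cup C^j$. Since the epoch of $\pi$ is primed, $\pi_j$ is reached exactly if this sample lies in $C^j$. By (5), the probability of this is
$$q_j:=\frac{|C^j|}{y-1+w_j}\ \ge\ \frac1{1+1/L}\cdot\frac{|C^j|}{y+w_{j-1}}.\tag{9}$$

Next we show that the epoch of $\pi_j$ is rarely unprimed. Call the epoch of a prefix $\pi'$ of depth $i$ *hasty* if, during it, an exit of $\pi'$ is sampled before any element of the batch of $\pi'$. Given the history at its beginning, this has probability at most $L^{-\beta-2}$, by (6). There are at most $L^\beta$ prefixes of depth $i$. So with probability at least $1-L^{-2}$, no epoch of depth $i$ within the epoch of $\pi$ is hasty.

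Suppose that this is so and that $\pi_j$ is reached. The epoch of $\pi$ began in a dead cell. Hence the epoch of $\pi_j$ is immediately preceded by that of another extension $\pi'$ of $\pi$ of depth $i$. During that epoch, an element of the batch of $\pi'$ was sampled. By (b), the element on level $i+1$ lay in this batch from then until the epoch of $\pi_j$ began. Since $z(\pi_j)<z(\pi')$, the batch is dead for $\pi_j$, and the new epoch is primed. Consequently, a primed epoch of $\pi_j$ occurs with probability between $q_j-L^{-2}$ and $q_j$.

Put $g(x):=\ln^{s-1}(n/x)/(s-1)!$. On $[1,n]$, this function is decreasing and satisfies $0\le g\le L^{s-1}$. The epochs of the $\pi_j$ are disjoint, there are at most $3L^2$ of them, and $\sum_jq_j\le\sum_j|C^j|/w_j\le1+L$. By induction, the expected number of pivots in the epoch of $\pi$ is at least
$$\sum_j(q_j-L^{-2})\,g(y+w_{j-1})-O(L^{s-2})\sum_jq_j\ \ge\ \sum_jq_j\,g(y+w_{j-1})-O(L^{s-1}).$$
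We have $y+D_i\le n$, and $g(x)/x$ is decreasing on $[1,n]$. By (9), the last sum is at least
$$\frac1{1+1/L}\int_y^{y+D_i}\frac{g(x)}x\,dx\ \ge\ \frac{\ln^s(n/y)-\ln^s\big(n/(y+D_i)\big)}{s!}-O(L^{s-1}).$$
If $D_i=\lfloor n/Q^{r+1-i}\rfloor$, then $\ln^s(n/(y+D_i))\le(r\ln Q)^s=O(L^{s-1})$, because $s\ge2$ and $\ln Q=O(\ln L)$. Otherwise $i=1$, $s=r$, $y=1$ and $y+D_1=m$. In both cases the claim follows. ◻

The case $s=r$, together with the correspondence quoted in the appendix, gives the lower bound.

**Theorem 3.** *Fix $r\ge2$. For all sufficiently large $n$ and all integers $2\le m\le n$, there is a simple $(n-r)$-polytope with $n$ facets and a blocker of size at most $m$, together with a generic linear objective function and a starting vertex, on which the expected number of Random-Edge pivots is at least*
$$\frac{\ln^rn-\ln^r(n/m)}{r!}-O(\log^{r-1}n).$$
*The same holds for the fast process on some configuration of one line and $n$ points in general position in $\mathbf R^r$ with a blocker of size at most $m$.*

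For $m=n$, Theorems 1 and 3 show that the worst-case expected number of pivots is $\frac1{r!}\ln^rn+O(\log^{r-1}n)$.

## References

[1] N. Amenta and G. M. Ziegler. Deformed products and maximal shadows of polytopes. In *Advances in Discrete and Computational Geometry*, Contemporary Mathematics 223, pages 57–90. AMS, 1999.

[2] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4:387–421, 1989.

[3] O. Friedmann, T. D. Hansen, and U. Zwick. Subexponential lower bounds for randomized pivoting rules for the simplex algorithm. In *Proc. 43rd ACM Symposium on Theory of Computing*, pages 283–292, 2011.

[4] B. Gärtner, J. Solymosi, F. Tschirschnitz, P. Valtr, and E. Welzl. One line and $n$ points. *Random Structures & Algorithms*, 23(4):453–471, 2003.

[5] R. Z. Khas'minskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory of Probability and Its Applications*, 4:309–318, 1959.

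[6] J. Matoušek, M. Sharir, and E. Welzl. A subexponential bound for linear programming. *Algorithmica*, 16:498–516, 1996.

[7] M. Milatz. Directed random walks on polytopes with few facets. arXiv:1705.10243, 2017.

[8] M. Milatz. Random walks on polytopes of constant corank. In *Proc. 34th Symposium on Computational Geometry*, LIPIcs 99, pages 60:1–60:14, 2018. Full version: arXiv:1802.09324.

[9] F. Tschirschnitz. *LP-related Properties of Polytopes with Few Facets*. PhD thesis, ETH Zürich, 2003.

## APPENDIX: Point sets, polytopes and pivoting systems

**Point sets are systems of rank $r$.** Take the $\ell$-simplices as bases, ordered from top to bottom along $\ell$, and let $V(B):=\operatorname{below}(B)$. If $B'$ contains no point of $V(B)$, then its hull lies on or above the hyperplane of $B$, and so $B'\preceq B$. This is (P1). The $\ell$-simplex $\operatorname{pivot}(B,p)$ has one point under this hyperplane and the others on it. It therefore meets $\ell$ lower than $B$ does, which is (P2).

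**AUSOs are systems of rank $r$.** Let $S$ be the set of facets of a simple $(n-r)$-polytope with $n$ facets. Represent each vertex by the set $B$ of the $r$ facets that do not contain it. A set of facets has no common point exactly if it meets all these sets $B$.

Order the vertices so that all edges point forward. Each edge at $B$ leaves exactly one facet $p\notin B$, each such facet is left by exactly one edge, and this edge ends at a vertex $B'\subseteq B\cup\{p\}$. Let $V(B)$ consist of the facets left by outgoing edges, and put $\operatorname{pivot}(B,p):=B'$. This gives (P2), and the fast process is the directed random walk.

For (P1), suppose that $V(B)\cap B'=\emptyset$, and intersect all facets outside $B\cup B'$. The resulting face contains both vertices. Its edges at $B$ leave facets of $B'\setminus B$, so $B$ is its sink. Since the orientation is acyclic and the sink is unique, there is a directed path from $B'$ to $B$. Hence $B'\preceq B$.

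A generic linear objective function induces an AUSO, and the directed random walk on it is Random-Edge.

**From linear programs to point sets.** We use the following result from [4, Appendix, Theorem 4]. Given a simple $(n-r)$-polytope with $n$ facets and a generic linear objective function, there is a configuration of one line $\ell$ and $n$ points in general position in $\mathbf R^r$, one point for each facet, with two properties. The $\ell$-simplices are exactly the sets $B$ that represent vertices, and their order along $\ell$ is the order of the vertices by objective value. Random-Edge then coincides with the fast process, and blockers are preserved.

Applied to the program (8), which is a deformed product of simplices in the spirit of [1], this gives the point sets of Theorem 3. For $r=2$, the levels $S_1$ and $S_2$ become the two sides of $\ell$.
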